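\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{$p$-admissible games: the monotone games whose population monotonicity survives repeated $p$-sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-additive games of Meca, Guardiola and Toledo are closed under the $p$-sum $(w^{p}+w'^{p})^{1/p}$, and each of them has a population monotonic allocation scheme (pmas). We determine how far this class can be enlarged among monotone games with arbitrary finite player sets, for cost games with $p>1$ and for benefit games with $0<p<1$. There is a largest class which is closed under $p$-sums and renaming of players and whose members all have a pmas. It consists of the games $w$ such that $w^{p}+(p-1)d^{p}$ has a pmas for some monotone game $d\leq w$. For any other monotone game, the $p$-sum of sufficiently many disjoint copies has no pmas. For monotone cost games with positive individual costs, we give a sharp upper bound on the fraction of the cost that can be recovered in all such sums, in terms of the corresponding fraction for $w^{p}$. If the pmas must be given by the modified SOC-rule, no largest class exists, and the maximal classes form an explicit one-parameter family.

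\textbf{Key words:} $p$-additive games, $p$-sum, population monotonic allocation schemes, maximal domains, modified SOC-rule.

\textbf{2020 AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

This paper finds the exact limit of a result on $p$-additive games, namely that they can be combined by $p$-sums without ever losing population monotonicity. For positive $p\neq 1$ we describe the largest class of monotone games with this property.

Meca et al. (2004) study firms which order a commodity jointly. A coalition $S$ that orders every $t$ time units pays $a/t+H(S)t/2$ per unit of time, where $a$ is the ordering cost and the additive function $H$ measures holding costs. Its optimal cost is $\sqrt{2aH(S)}$. They show that a proportional rule, the SOC-rule, yields a population monotonic allocation scheme (pmas): no firm pays more when the coalition grows. Meca et al. (2003) characterize the rule by means of the operation $\sqrt{c^{2}+c'^{2}}$. This operation has a direct meaning for arbitrary $H$. When regions with separate storage facilities order together, their functions $H$ add up, so their cost games combine in exactly this way.

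Meca, Guardiola and Toledo (2007) replace $2$ by any exponent $p\neq 0$, the value $p=1/2$ arising from temporary discounts. Their $p$-additive games are the $p$-sums of one-player games. They prove that these games are totally balanced and that a modified SOC-rule gives them a pmas. They also prove that the games are monotone for $p>0$, concave for $p\geq 1$ and convex for $0<p\leq 1$. We ask which other building blocks can be allowed. In the inventory model, the question is which regional storage costs are compatible with a pmas, however many regions take part.

For the ordinary sum there is no difficulty, since the games with a pmas form a convex cone (Sprumont, 1990; Norde and Reijnierse, 2002). For nonlinear pooling, several sufficient conditions are known. \"{O}zen et al. (2011) and Karsten et al. (2017) study proportional sharing when the cost is a function of one additive attribute and the average cost decreases. Chen et al. (2019) give conditions for a pmas in newsvendor games, and Blier-Wong and Lauzier (2026) do so for risk-sharing pools. We know of no earlier necessary and sufficient condition for population monotonicity to survive $p$-sums.

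Our main result is the following. Let $w$ be a monotone game, read as a cost game if $p>1$ and as a benefit game if $0<p<1$. Then all $p$-sums of disjoint copies of $w$ have a pmas if and only if
\begin{equation*}
w^{p}+(p-1)d^{p}\text{ has a pmas for some monotone game }d\leq w.
\end{equation*}
Moreover, the games with this property can be combined freely with one another, on disjoint or overlapping player sets. The condition is strictly stronger than the existence of a pmas for $w$, and strictly weaker than the existence of a pmas for $w^{p}$. Its sufficiency generalizes the proportional argument of Meca, Guardiola and Toledo. For its necessity we symmetrize a scheme and evaluate it at a random coalition, a technique which Immorlica et al. (2008) used to bound cost recovery in combinatorial games. Here it is combined with a separation argument to construct the game $d$.

Section \ref{pre} fixes the notation. Section \ref{adm} introduces the games satisfying the above condition, which we call $p$-admissible, and gives them a pmas. Section \ref{max} proves that the class cannot be enlarged, and answers the same question for total balancedness, concavity and convexity. Section \ref{cost} deals with cost games. It shows that the classes shrink to the airport games as $p$ grows, and it bounds the cost that can be recovered outside them. Section \ref{soc} determines the maximal classes on which the modified SOC-rule itself remains population monotonic.

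\section{\label{pre}Preliminaries}

A game $(N,w)$ consists of a finite nonempty set $N$ and a real function $w$ on its subsets with $w(\varnothing)=0$. It is \emph{monotone} if $w(S)\leq w(T)$ whenever $S\subseteq T$; in that case $w\geq 0$. Powers of games and inequalities between games are understood coalition by coalition. We write $y(S)=\sum_{i\in S}y_{i}$ for a vector $y$, and $\Delta_{i}w(S)=w(S\cup\{i\})-w(S)$ for $i\notin S$.

Unless otherwise stated, $p>0$ and $p\neq 1$. All games, including auxiliary ones such as $w^{p}$, are read as cost games if $p>1$ and as benefit games if $p<1$. To cover both cases we agree that
\begin{equation*}
\preceq\ \text{ means }\ \leq\ \text{ if }p>1,\qquad \preceq\ \text{ means }\ \geq\ \text{ if }p<1.
\end{equation*}

A core-allocation is a vector $y$ with $y(N)=w(N)$ and $y(S)\preceq w(S)$ for all $S$. A game is totally balanced if each of its subgames has a core-allocation. Concavity (for $p>1$) and convexity (for $p<1$) are both expressed by
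\begin{equation}
\Delta_{i}w(T)\preceq\Delta_{i}w(S)\qquad\text{for }S\subseteq T\subseteq N\setminus\{i\}.  \label{curv}
\end{equation}

A \emph{pmas} is a family of vectors $y^{S}\in\mathbb{R}^{S}$ such that $y^{S}(S)=w(S)$ for all $S$, and $y_{i}^{T}\preceq y_{i}^{S}$ for $i\in S\subseteq T$. Every game satisfying (\ref{curv}) has one (Sprumont, 1990). The definition gives
\begin{equation}
w(T)-w(S)\preceq y^{T}(T\setminus S)\preceq\sum_{i\in T\setminus S}w(\{i\})\qquad\text{for }S\subseteq T.  \label{entry}
\end{equation}
The shares in a pmas of a monotone cost game are nonnegative, by the first inequality. So are those of a nonnegative benefit game, since $y_{i}^{S}\geq w(\{i\})$.

The games on $N$ with a pmas form a linear image of a polyhedral cone. They are therefore a polyhedral cone, and in particular a closed set. If a game with a pmas is invariant under a group of permutations of the players, averaging over the group produces an invariant pmas.

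The \emph{$p$-sum} of two nonnegative games $(N,w)$ and $(N',w')$ is the game on $N\cup N'$ given by
\begin{equation*}
(w\oplus w')(S)=\left(w(S\cap N)^{p}+w'(S\cap N')^{p}\right)^{1/p}.
\end{equation*}
This is the operation of Meca, Guardiola and Toledo (2007), applied after adding null players to both games. Adding null players preserves all the properties defined above. A class of monotone games is \emph{$p$-closed} if it is closed under $p$-sums and renaming of players. The class $A^{p}$ of \emph{$p$-additive games} consists of the games $w\geq 0$ with $w^{p}$ additive. It is the smallest $p$-closed class containing all monotone one-player games.

The \emph{replica} $w^{[k]}$ is the $p$-sum of $k$ disjoint copies of $w$. Its player set is $N\times\{1,\dots,k\}$. We write its coalitions as lists of subsets of $N$, omitting empty sets at the end, so that
\begin{equation*}
w^{[k]}(S_{1},\dots,S_{k})=\left(w(S_{1})^{p}+\dots+w(S_{k})^{p}\right)^{1/p}.
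\end{equation*}

A \emph{distribution} is a probability vector $x$ indexed by the nonempty subsets of $N$, and $x\cdot w=\sum_{S}x_{S}w(S)$. We identify games on $N$ with vectors indexed in the same way, and use the following standard form of the separation theorem.

\begin{lemma}
\label{sep}Let $K$ be a polyhedron of games on $N$ and let $b$ be a game on $N$. Suppose that for every distribution $x$ some $D\in K$ satisfies $x\cdot D\leq x\cdot b$. Then some $D\in K$ satisfies $D\leq b$.
\end{lemma}

\begin{proof}
The sum $K'$ of $K$ and the nonnegative orthant is a nonempty polyhedron. If $b\notin K'$, there is a vector $x$ with $x\cdot b<x\cdot D$ for all $D\in K'$. Then $x\neq 0$, and $x\geq 0$ because $K'$ is closed upwards. Normalizing $x$ contradicts the hypothesis.
\end{proof}

\section{\label{adm}$p$-admissible games}

A \emph{companion} of a monotone game $(N,w)$ is a monotone game $(N,d)$ such that $d\leq w$ and
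\begin{equation*}
g=w^{p}+(p-1)d^{p}
\end{equation*}
has a pmas. A monotone game with a companion is called \emph{$p$-admissible}, and $M^{p}$ denotes the class of these games. Membership is a linear feasibility problem in $d^{p}$ and the pmas of $g$. The choice $d=0$ shows that $M^{p}$ contains every monotone $w$ for which $w^{p}$ has a pmas. In particular $A^{p}\subseteq M^{p}$.

The first theorem shows that a pmas of $g$ supplies the weights for a proportional pmas of $w$.

\begin{theorem}
\label{suff}The class $M^{p}$ is $p$-closed. If $d$ is a companion of $w$ and $z$ is a pmas of $g=w^{p}+(p-1)d^{p}$, then
\begin{equation}
y_{i}^{S}=\frac{z_{i}^{S}}{g(S)}\,w(S),\qquad\text{with }y^{S}=0\text{ if }w(S)=0,  \label{rule}
\end{equation}
defines a pmas of $w$.
\end{theorem}

\begin{proof}
Let $d,d'$ be companions of $w,w'$, with associated games $g,g'$. Then $d\oplus d'$ is monotone and at most $w\oplus w'$, and its associated game is $g+g'$, which has a pmas. Closure under renaming is clear.

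The game $g$ lies between $w^{p}$ and $pw^{p}$, so $g(S)>0$ exactly when $w(S)>0$. It is monotone if $p>1$ and nonnegative if $p<1$. Hence $z\geq 0$.

Where $w>0$ we have $g/w=(p-1)\psi(w,d)$, with
\begin{equation*}
\psi(s,t)=\frac{s^{p-1}}{p-1}+\frac{t^{p}}{s}\qquad(s>0,\ 0\leq t\leq s).
\end{equation*}
This function increases in $t$, and $\partial\psi/\partial s=(s^{p}-t^{p})/s^{2}\geq 0$. Let $S\subseteq T$ and $w(S)>0$. Raising first $s$ from $w(S)$ to $w(T)$, and then $t$ from $d(S)$ to $d(T)$, we get $g(S)/w(S)\preceq g(T)/w(T)$. Equivalently,
\begin{equation}
\frac{w(T)}{g(T)}\preceq\frac{w(S)}{g(S)}.  \label{price}
\end{equation}
For $i\in S$ we multiply this by $z_{i}^{T}\preceq z_{i}^{S}$. All terms are nonnegative, so $y_{i}^{T}\preceq y_{i}^{S}$. If instead $w(S)=0$, then $z^{S}=0$, so $z_{i}^{T}\preceq 0$ and $y_{i}^{T}\preceq 0=y_{i}^{S}$. Finally, $y^{S}(S)=w(S)$ by construction.
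\end{proof}

For $w\in A^{p}$ we may take $d=0$ and $z_{i}^{S}=w(\{i\})^{p}$, and then (\ref{rule}) is the modified SOC-rule. The next proposition gives an explicit test for many games that need a nonzero companion.

\begin{proposition}
\label{test}Every $w\in M^{p}$ satisfies
\begin{equation}
w(S\cup\{i\})^{p}-w(S)^{p}\preceq p\,w(\{i\})^{p}\qquad\text{for all }S\text{ and }i\notin S.  \label{marg}
\end{equation}
Conversely, a monotone game belongs to $M^{p}$ if it satisfies (\ref{marg}) and $\sum_{i\in S}w(\{i\})^{p}\preceq w(S)^{p}$ for all $S$.
\end{proposition}

\begin{proof}
Put $F=w^{p}$ and $\alpha_{i}=F(\{i\})$. Using in turn the monotonicity of $d$, inequality (\ref{entry}) and $d\leq w$, we obtain $\Delta_{i}F(S)\preceq\Delta_{i}g(S)\preceq g(\{i\})\preceq p\alpha_{i}$.

For the converse let $D=(p\alpha-F)/(p-1)$. It is monotone by (\ref{marg}), and $F-D=p(F-\alpha)/(p-1)\geq 0$. Since $F+(p-1)D=p\alpha$ is additive, $D^{1/p}$ is a companion.
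\end{proof}

\begin{example}
\label{two}Let $w(\{1\})=w(\{2\})=1$ and $w(\{1,2\})=\rho\geq 1$. By (\ref{entry}) and equal division, $w$ has a pmas if and only if $\rho\preceq 2$, and $w^{p}$ has one if and only if $\rho\preceq 2^{1/p}$. Together with Proposition \ref{test}, this gives
\begin{equation*}
w\in M^{p}\iff\rho\preceq(1+p)^{1/p}.
\end{equation*}
The last threshold lies strictly between the other two. For $p=2$ the three values are $\sqrt{2}$, $\sqrt{3}$ and $2$.
\end{example}

\section{\label{max}Maximality}

We now show that no monotone game can be added to $M^{p}$. The following lemma turns a pmas on many copies of $N$ into a pmas on one copy, by filling other copies at random.

\begin{lemma}
\label{one}Let $u$ be a game on $N\times\{1,\dots,k\}$ with a pmas $y$ that is invariant under permutations of the copies. Let $R_{1},\dots,R_{k}$ be independent random coalitions with distribution $x$, let $0\leq m<k$, and put $X=(R_{1},\dots,R_{m})$. There is a game $h$ on $N$ which has a pmas, nonnegative if $y$ is, and satisfies:
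\begin{itemize}
\item[(a)] $\mathbb{E}[u(X,T)-u(X,S)]\preceq h(T)-h(S)$ for $S\subseteq T$;
\item[(b)] $x\cdot h=\mathbb{E}[u(X,R_{m+1})]/(m+1)$;
\item[(c)] $\mathbb{E}[u(X,S,\dots,S)-u(X)]\preceq l\,h(S)$, where $S$ is repeated $l\leq k-m$ times.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_{i}^{S}=\mathbb{E}\big[y_{(i,m+1)}^{(X,S)}\big]$ for $i\in S$, and $h(S)=z^{S}(S)$. Then $z$ is a pmas of $h$.

(a) The difference $u(X,T)-u(X,S)$ is the change in the total share of copy $m+1$ plus the change in the total share of the first $m$ copies. The former has expectation $h(T)-h(S)$, and the latter is $\preceq 0$.

(b) The number $x\cdot h$ is the expected total share of copy $m+1$ in $(R_{1},\dots,R_{m+1})$. The $R_{j}$ are exchangeable and $y$ is invariant, so all $m+1$ copies have the same expected total share.

(c) By (\ref{entry}), the difference is $\preceq$ the total share of the $l$ new copies. The share of each new copy is $\preceq$ its share after the other $l-1$ have left. By invariance, the latter has expectation $h(S)$.
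\end{proof}

The central step is that a pmas of a single replica already yields an approximate companion. The relative error does not depend on $p$ or on the number of players.

\begin{theorem}
\label{quant}Let $(N,w)$ be monotone and suppose that $w^{[k]}$ has a pmas. Then there is a monotone game $d$ such that $w^{p}+(p-1)d^{p}$ has a pmas and
\begin{equation*}
d(S)^{p}\leq w(S)^{p}+\frac{w(N)^{p}}{k}\qquad\text{for all }S\subseteq N.
\end{equation*}
\end{theorem}

\begin{proof}
Put $F=w^{p}$, $L=F(N)$ and $r=1/p$. If $L=0$ take $d=0$, so assume $L>0$. Let $K$ be the polyhedron of monotone games $D$ for which $F+(p-1)D$ has a pmas. Fix a distribution $x$ and put $\mu=x\cdot F$. By Lemma \ref{sep}, it suffices to find $D\in K$ with $x\cdot D\leq\mu+L/k$. The required $d$ is then the $p$-th root of the game which that lemma provides.

Apply Lemma \ref{one} to an invariant pmas of $u=w^{[k]}$, with $m=k-1$. Define
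\begin{equation*}
Z=\sum_{j=1}^{k}F(R_{j}),\qquad\lambda=\mathbb{E}\left[(Z+L)^{r-1}\right],\qquad g=\frac{p}{\lambda}\,h,\qquad D=\frac{g-F}{p-1}.
\end{equation*}
As $\lambda>0$, the game $g=F+(p-1)D$ has a pmas.

We first check that $D$ is monotone. Let $S\subseteq T$. The mean value theorem gives
\begin{equation*}
u(X,T)-u(X,S)=r\xi^{r-1}\left(F(T)-F(S)\right)
\end{equation*}
for some $0<\xi\leq Z+L$, and $(Z+L)^{r-1}\preceq\xi^{r-1}$. Taking expectations and using (a), we get $r\lambda(F(T)-F(S))\preceq h(T)-h(S)$. Thus $F(T)-F(S)\preceq g(T)-g(S)$, which says that $D(S)\leq D(T)$. Hence $D\in K$.

It remains to bound $x\cdot D$. The function $t\mapsto t^{r}$ is concave if $p>1$ and convex if $p<1$. Its tangent at $Z+L$ gives
\begin{equation*}
Z^{r}\preceq(Z+L)^{r}-rL(Z+L)^{r-1}=\left(Z+(1-r)L\right)(Z+L)^{r-1}.
\end{equation*}
The first factor on the right increases with $Z$. The second decreases if $p>1$ and increases if $p<1$. By Chebyshev's association inequality their covariance is $\preceq 0$, so
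\begin{equation*}
\mathbb{E}[Z^{r}]\preceq\left(k\mu+(1-r)L\right)\lambda.
\end{equation*}
Now (b) yields
\begin{equation*}
x\cdot g=\frac{p\,\mathbb{E}[Z^{r}]}{k\lambda}\preceq p\mu+(p-1)\frac{L}{k}.
\end{equation*}
Subtracting $\mu$ and dividing by $p-1$, we obtain $x\cdot D\leq\mu+L/k$ in both cases.
\end{proof}

Letting the number of copies grow gives the main result.

\begin{theorem}
\label{main}Let $p>0$, $p\neq 1$. For a monotone game $w$ the following are equivalent:
\begin{itemize}
\item[(i)] $w$ is $p$-admissible;
\item[(ii)] $w$ belongs to a $p$-closed class all of whose games have a pmas;
\item[(iii)] every replica of $w$ has a pmas.
\end{itemize}
Hence $M^{p}$ is the largest $p$-closed class of monotone games with a pmas. If $w\notin M^{p}$, then $w^{[k]}$ has no pmas for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Theorem \ref{suff} shows that (i) implies (ii). A $p$-closed class contains the replicas of its members, so (ii) implies (iii). Assume (iii), and let $d_{k}$ be given by Theorem \ref{quant}. This sequence is bounded. Any limit point $d$ is monotone and satisfies $d\leq w$. It is a companion because the set of games with a pmas is closed. The last claim follows since $w^{[k]}$ is a subgame of $w^{[k+1]}$.
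\end{proof}

The next example shows that, already for two-player concave games and $p=2$, no fixed number of copies can replace condition (iii).

\begin{example}
Let $p=2$ and take $\rho=\sqrt{3+\varepsilon}$ in Example \ref{two}, with $0<\varepsilon\leq 1$. Then $w^{[k]}$ has a pmas if and only if $k\leq 1/\varepsilon$.

Suppose that it has one, and make it invariant under permuting the pairs and swapping players within pairs. In a coalition with one player from each pair, everyone pays $1/\sqrt{k}$. If one more player enters, each of the $k+1$ members lies in a subcoalition of the previous kind. Hence $\sqrt{k+2+\varepsilon}\leq(k+1)/\sqrt{k}$, that is, $\varepsilon\leq 1/k$.

Conversely, let $\varepsilon\leq 1/k$. Consider a coalition with $s\geq 1$ players and squared cost $f$. An entrant raises $f$ by at most $2+\varepsilon$. So equal division is a pmas provided that always $2+\varepsilon\leq f(2s+1)/s^{2}$. If $s\leq k$, then $f\geq s$ and the right side is at least $2+1/s$. If $k<s\leq 2k$, the coalition contains a pair, so $f\geq s+1$ and the right side is at least $2+3/s$. Both bounds are at least $2+1/k$.

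For $\varepsilon=1/k$, let $d$ be any monotone game such that $w^{2}+d^{2}$ has a pmas. Then (\ref{entry}) gives $d(\{1\})^{2}\geq 1+1/k$. Since $w(N)^{2}\leq 4$, the error term of Theorem \ref{quant} is optimal for $p=2$ up to a factor $4$.
\end{example}

Monotonicity of $w$ cannot be dropped from the criterion.

\begin{example}
Let $p=2$, $w(\{1\})=w(\{2\})=1$ and $w(\{1,2\})=0$. Then $w^{2}$ has a pmas, so $d=0$ meets the other requirements. In a fully invariant pmas of $w^{[2]}$, the members of a complete pair would pay at most $0$, and a third player at most $1/\sqrt{2}$. Their joint cost is $1$, so $w^{[2]}$ has no pmas.
\end{example}

For the other properties of $p$-additive games the corresponding question has an elementary answer.

\begin{proposition}
(i) The monotone totally balanced games form a $p$-closed class. (ii) The largest $p$-closed class of monotone games satisfying (\ref{curv}) consists of the monotone games $w$ for which $w^{p}$ satisfies (\ref{curv}).
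\end{proposition}

\begin{proof}
(i) Let $u=w\oplus w'$, where we may assume $N=N'$, and fix $S$. If $w(S)=0$ or $w'(S)=0$, the subgame of $u$ on $S$ is a subgame of the other summand. Otherwise take core-allocations $y,y'$ of the two subgames, and consider
\begin{equation*}
u(S)^{1-p}\left(w(S)^{p-1}y+w'(S)^{p-1}y'\right).
\end{equation*}
Its coordinates sum to $u(S)$. For $R\subseteq S$, H\"{o}lder's inequality (reversed if $p<1$) gives $w(S)^{p-1}w(R)+w'(S)^{p-1}w'(R)\preceq u(S)^{p-1}u(R)$. So this vector is a core-allocation of the subgame.

(ii) The class described is clearly $p$-closed. Put $F=w^{p}$ and $r=1/p$. If $F$ is monotone and satisfies (\ref{curv}), then
\begin{equation*}
\Delta_{i}w(T)\preceq\left(F(T)+\Delta_{i}F(S)\right)^{r}-F(T)^{r}\preceq\Delta_{i}w(S),
\end{equation*}
where the last step uses the concavity or convexity of $t^{r}$. Conversely, suppose that $w\neq 0$ and that all its replicas satisfy (\ref{curv}). Put $B=(k-1)F(N)$. The marginal contribution of $(i,k)$ to $(N,\dots,N,S)$, divided by $rB^{r-1}$, tends to $\Delta_{i}F(S)$ as $k\to\infty$. Hence $F$ satisfies (\ref{curv}).
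\end{proof}

The three answers are collected below.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Property & Largest $p$-closed class of monotone games \\ \hline\hline
Totally balanced & $w$ totally balanced \\ \hline
Has a pmas & $w^{p}+(p-1)d^{p}$ has a pmas for a monotone $d\leq w$ \\ \hline
Concave ($p>1$) & $w^{p}$ concave \\ \hline
Convex ($0<p<1$) & $w^{p}$ convex \\ \hline
\end{tabular}
\end{center}

Negative exponents cause no comparable obstruction. For $p<0$, set $0^{p}=0^{1/p}=0$ and consider cost games $w\geq 0$ with $w^{p}$ monotone. Such a game has a pmas if and only if every coalition of positive cost contains a player of positive individual cost. Necessity follows from individual rationality. For sufficiency, divide the cost equally among those players, and note that a positive cost cannot increase as the coalition grows. This condition is preserved by $p$-sums.

\section{\label{cost}Cost games}

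In this section all exponents are greater than $1$. We first compare the classes obtained for different exponents. Recall that an \emph{airport game} (Littlechild and Owen, 1973) has the form $c(S)=\max_{i\in S}c_{i}$ with all $c_{i}\geq 0$.

\begin{theorem}
If $1<p<q$, then $M^{q}\subsetneq M^{p}$. A game belongs to $M^{p}$ for every $p>1$ if and only if it is an airport game.
\end{theorem}

\begin{proof}
Put $\theta=(p-1)/(q-1)\in(0,1)$. For $0\leq t\leq s$ define
\begin{equation*}
G(s,t)=\frac{s^{q}+(q-1)t^{q}}{q},\qquad\Phi(s,t)=p\,s^{1-\theta}G(s,t)^{\theta}-s^{p}.
\end{equation*}
The function $\Phi$ is continuous and nondecreasing in $t$, and $\Phi(s,s)=(p-1)s^{p}$. For $s>0$ and $v=G(s,t)/s^{q}$, the weighted arithmetic-geometric mean inequality gives
\begin{equation*}
\frac{\partial\Phi}{\partial s}=p\,s^{p-1}\left((1-\theta)v^{\theta}+\theta v^{\theta-1}-1\right)\geq 0.
\end{equation*}

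Let $c\in M^{q}$ have companion $d$, and let $z$ be a pmas of $g=c^{q}+(q-1)d^{q}$. By the above, $D=\Phi(c,d)/(p-1)$ is a monotone game with $D\leq c^{p}$. Moreover,
\begin{equation*}
c^{p}+(p-1)D=pq^{-\theta}(c/g)^{1-\theta}\,g
\end{equation*}
where $c>0$, and the left side vanishes where $c=0$. By (\ref{price}) for the exponent $q$, the factor multiplying $g$ does not increase as the coalition grows. Multiplying $z^{S}$ by this factor therefore gives a pmas, exactly as in Theorem \ref{suff}. Hence $c\in M^{p}$. The inclusion is strict by Example \ref{two}, since $(1+p)^{1/p}$ decreases strictly.

The $p$-th power of an airport game is an airport game, so it is concave and has a pmas. Conversely, if $c\in M^{p}$, summing (\ref{marg}) along an ordering of $S$ gives $c(S)\leq(p|S|)^{1/p}\max_{i\in S}c(\{i\})$. If this holds for all $p>1$, then $c(S)\leq\max_{i\in S}c(\{i\})$, and monotonicity gives equality.
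\end{proof}

Outside $M^{p}$, population monotonicity on large replicas can only be kept by leaving part of the cost unpaid. Let $c$ be monotone with positive individual costs. Let $\beta(c)$ be the largest $\beta$ such that $\beta c\leq u\leq c$ for some game $u$ with a nonnegative pmas. This is the budget-balance factor of cross-monotonic cost sharing (see Immorlica et al., 2008). Put
\begin{equation*}
\beta_{p}(c)=\inf_{k}\beta\big(c^{[k]}\big).
\end{equation*}
By Theorem \ref{main}, $\beta_{p}(c)=1$ exactly when $c\in M^{p}$. For $0<\gamma\leq 1$ define the continuous function
\begin{equation*}
\Gamma_{p}(\gamma)=\min_{t\geq 0}\frac{1+\gamma t}{(1+t)^{1/p}}=
\begin{cases}
(p\gamma)^{1/p}\left(\dfrac{p(1-\gamma)}{p-1}\right)^{1-1/p} & \text{if }\gamma<1/p,\\[2mm]
1 & \text{if }\gamma\geq 1/p.
\end{cases}
\end{equation*}
For instance, $\Gamma_{2}(\gamma)=2\sqrt{\gamma(1-\gamma)}$ when $\gamma\leq 1/2$. The next theorem bounds the loss on all replicas in terms of the single game $c^{p}$.

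\begin{theorem}
Let $p>1$, let $c$ be monotone with positive individual costs, and put $\gamma=\beta(c^{p})$. Then
\begin{equation*}
\gamma\leq\beta_{p}(c)\leq\Gamma_{p}(\gamma).
\end{equation*}
For every $\gamma\in(0,1]$, the supremum of $\beta_{p}(c)$ over such games with $\beta(c^{p})=\gamma$ equals $\Gamma_{p}(\gamma)$.
\end{theorem}

\begin{proof}
Put $F=c^{p}$.

(lower bound) Let $z$ be a nonnegative pmas of a game between $\gamma F$ and $F$. In a nonempty coalition $V=(S_{1},\dots,S_{k})$, charge player $(i,j)$ the amount $z_{i}^{S_{j}}c^{[k]}(V)^{1-p}$. These charges do not increase with $V$, and their sum lies between $\gamma c^{[k]}(V)$ and $c^{[k]}(V)$.

(upper bound) Write $\beta=\beta_{p}(c)$. Fix $t>0$ and $\eta<(\beta(1+t)^{1/p}-1)/t$. It suffices to show that $\eta\leq\gamma$, for then $\beta(1+t)^{1/p}\leq 1+\gamma t$ for every $t>0$. Let $K$ be the polyhedron of games $g\geq\eta F$ with a nonnegative pmas. Fix a distribution $x$ and put $\mu=x\cdot F>0$. By Lemma \ref{sep}, we only need some $g\in K$ with $x\cdot g\leq\mu$.

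For $m\geq 1$ and $S\neq\varnothing$ put $l_{S}=\lceil tm\mu/F(S)\rceil$, and let $k=m+\max_{S}l_{S}$. Take a game $u$ with a nonnegative pmas and $\beta c^{[k]}\leq u\leq c^{[k]}$. By averaging, we may assume that $u$ and its pmas are invariant under permutations of the copies. Let $h$ be given by Lemma \ref{one}, and put $g_{m}=(m\mu)^{1-1/p}h$. By (b) and Jensen's inequality,
\begin{equation*}
x\cdot g_{m}\leq(m\mu)^{1-1/p}\,\frac{((m+1)\mu)^{1/p}}{m+1}\leq\mu.
\end{equation*}
The variables $Y_{m}=(m\mu)^{-1}\sum_{j\leq m}F(R_{j})$ are uniformly bounded and tend to $1$ in probability. Since $l_{S}F(S)\geq tm\mu$, part (c) gives
\begin{equation*}
g_{m}(S)\geq\frac{m\mu}{l_{S}}\,\mathbb{E}\left[\beta(Y_{m}+t)^{1/p}-Y_{m}^{1/p}\right]\longrightarrow\frac{\beta(1+t)^{1/p}-1}{t}\,F(S)
\end{equation*}
as $m\to\infty$. The limit exceeds $\eta F(S)$, so $g_{m}\in K$ for large $m$.

(sharpness) Take $n\geq 2$ players and $\kappa=(n-\gamma)/(\gamma(n-1))\geq 1$. Define $c$ by $F(S)=1+\kappa(|S|-1)$ for $S\neq\varnothing$. The ratio $F(S)/|S|$ is nondecreasing in $|S|$ and runs from $1$ to $1/\gamma$. Charging $1$ to every player therefore shows that $\beta(F)\geq\gamma$. No player can be charged more than $1$, so $\beta(F)=\gamma$.

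Let $C=c^{[k]}$. Then $C(V)^{p}\geq|V|$, and an entrant raises $C^{p}$ by at most $\kappa$. For $\varnothing\neq V\subseteq W$ and $t=\kappa(|W|-|V|)/|V|$, it follows that
\begin{equation*}
\frac{|W|}{|V|}\cdot\frac{C(V)}{C(W)}\geq\frac{1+t/\kappa}{(1+t)^{1/p}}\geq\Gamma_{p}(1/\kappa).
\end{equation*}
Charge each member of $W$ the minimum of $C(V)/|V|$ over nonempty $V\subseteq W$. This charge does not increase with $W$, and the total lies between $\Gamma_{p}(1/\kappa)C(W)$ and $C(W)$. Thus $\beta_{p}(c)\geq\Gamma_{p}(1/\kappa)$, which tends to $\Gamma_{p}(\gamma)$ as $n\to\infty$.
\end{proof}

\section{\label{soc}Maximal domains for the modified SOC-rule}

We return to an arbitrary positive $p\neq 1$. The weights in (\ref{rule}) may depend on the coalition, whereas the modified SOC-rule uses fixed weights. For a monotone game $w$ write $F=w^{p}$ and $\alpha_{i}=F(\{i\})$. Applying the rule to every subgame gives
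\begin{equation*}
\sigma_{i}^{S}=\frac{\alpha_{i}}{\alpha(S)}\,w(S),\qquad\text{with }\sigma^{S}=0\text{ if }\alpha(S)=0.
\end{equation*}
A \emph{SOC-domain} is a $p$-closed class of monotone games for each of which $\sigma$ is a pmas. In these terms, Meca, Guardiola and Toledo (2007) show that $A^{p}$ is a SOC-domain.

For $1\preceq\tau\preceq p$, let $B_{\tau}^{p}$ be the class of monotone games such that
\begin{equation}
\Delta_{i}F(S)\preceq\tau\alpha_{i}\quad\text{for }i\notin S,\qquad\qquad\tau\alpha(S)\preceq pF(S)\quad\text{for all }S.  \label{band}
\end{equation}
Each of these classes contains $A^{p}$. The last theorem shows that they are exactly the maximal SOC-domains.

\begin{theorem}
Each $B_{\tau}^{p}$ is a SOC-domain, and every SOC-domain is contained in some $B_{\tau}^{p}$. If $\tau\neq\tau'$, then $B_{\tau}^{p}$ is not contained in $B_{\tau'}^{p}$. In particular there is no largest SOC-domain, and $M^{p}$ is not a SOC-domain.
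\end{theorem}

\begin{proof}
Conditions (\ref{band}) are linear in $F$ and survive the addition of null players, so $B_{\tau}^{p}$ is $p$-closed. They say that $D=(\tau\alpha-F)/(p-1)$ is monotone and at most $F$. Thus $D^{1/p}$ is a companion with $g=\tau\alpha$. For $z_{i}^{S}=\tau\alpha_{i}$, the pmas (\ref{rule}) is $\sigma$.

Now let $\mathcal{C}$ be a SOC-domain. In its games $\alpha(S)=0$ implies $F(S)=0$, since $\sigma^{S}(S)=w(S)$. Zero games lie in every $B_{\tau}^{p}$, so we may assume that some game in $\mathcal{C}$ has a positive individual value.

Take $w,w'\in\mathcal{C}$ and a coalition $R$ of $w'$ with $\alpha'(R)>0$, where primes refer to $w'$. Then $F'(R)>0$ by monotonicity. Let $S$ be a coalition of $w$ and $i$ a player of $w$ outside $S$. The class $\mathcal{C}$ contains the $p$-sum of $w$ and $k$ copies of $w'$, all on disjoint player sets. Consider the coalition formed by $S$ and the $k$ copies of $R$, and a member of it with positive individual value. Comparing the shares of this member before and after $i$ enters gives
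\begin{equation*}
1+\frac{\Delta_{i}F(S)}{kF'(R)+F(S)}\preceq\left(1+\frac{\alpha_{i}}{k\alpha'(R)+\alpha(S)}\right)^{p}.
\end{equation*}
Subtract $1$, multiply by $k$ and let $k\to\infty$. We obtain
\begin{equation}
\Delta_{i}F(S)\preceq\frac{pF'(R)}{\alpha'(R)}\,\alpha_{i}.  \label{pair}
\end{equation}
Let $\tau$ be the infimum (if $p>1$) or the supremum (if $p<1$) of $pF'(R)/\alpha'(R)$ over all such pairs $(w',R)$. Taking $S=\varnothing$ and $\alpha_{i}>0$ in (\ref{pair}) shows that $1\preceq\tau$. Taking for $R$ a singleton shows that $\tau\preceq p$. The first condition in (\ref{band}) follows from (\ref{pair}). The second follows from the definition of $\tau$ when $\alpha(S)>0$, and both its sides vanish otherwise. Hence $\mathcal{C}\subseteq B_{\tau}^{p}$.

To compare the classes, fix $\kappa>0$ and consider the games with $F(S)=1+\kappa(|S|-1)$ for $S\neq\varnothing$. The marginal contributions in $F$ are $1$ and $\kappa$. The ratio $F(S)/|S|$ lies between $1$ and $\kappa$, and tends to $\kappa$ as $|S|$ grows. So these games belong to $B_{\tau}^{p}$ for every number of players if and only if $\kappa\preceq\tau\preceq p\kappa$. Suppose that $B_{\tau}^{p}\subseteq B_{\tau'}^{p}$. The choice $\kappa=\tau$ gives $\tau\preceq\tau'$, and the choice $\kappa=\tau/p$ gives $\tau'\preceq\tau$. Therefore $\tau=\tau'$.

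It follows that no SOC-domain contains two of the classes $B_{\tau}^{p}$, whereas $M^{p}$ contains them all.
\end{proof}

\section*{References}

\noindent Blier-Wong C and Lauzier JG (2026) Designing entry-monotone risk-sharing pools. arXiv:2606.00972.\medskip

\noindent Chen X, Gao X, Hu Z and Wang Q (2019) Population monotonicity in newsvendor games. Management Science 65:2142--2160.\medskip

\noindent Immorlica N, Mahdian M and Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. ACM Transactions on Algorithms 4(2), Article 24.\medskip

\noindent Karsten F, Slikker M and Borm P (2017) Cost allocation rules for elastic single-attribute situations. Naval Research Logistics 64:271--286.\medskip

\noindent Littlechild SC and Owen G (1973) A simple expression for the Shapley value in a special case. Management Science 20:370--372.\medskip

\noindent Meca A, Garc\'{\i}a-Jurado I and Borm P (2003) Cooperation and competition in inventory games. Mathematical Methods of Operations Research 57:481--493.\medskip

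\noindent Meca A, Guardiola LA and Toledo A (2007) $p$-additive games: a class of totally balanced games arising from inventory situations with temporary discounts. TOP 15:322--340. Posted on arXiv in February 2024.\medskip

\noindent Meca A, Timmer J, Garc\'{\i}a-Jurado I and Borm P (2004) Inventory games. European Journal of Operational Research 156:127--139.\medskip

\noindent Norde H and Reijnierse H (2002) A dual description of the class of games with a population monotonic allocation scheme. Games and Economic Behavior 41:322--343.\medskip

\noindent \"{O}zen U, Reiman MI and Wang Q (2011) On the core of cooperative queueing games. Operations Research Letters 39:385--389.\medskip

\noindent Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2:378--394.

\end{document}
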